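\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\newlist{parts}{enumerate}{1}
\setlist[parts]{wide,label=\textbf{\upshape(\alph*)},ref=(\alph*),labelindent=0pt,itemsep=.3ex}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remarks}[Thm]{Remarks}
\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm{d}}\newcommand{\e}{\mathrm{e}}\newcommand{\ii}{\mathrm{i}}
\newcommand{\pu}{\underline{p}}\newcommand{\po}{\overline{p}}
\newcommand{\ph}{\widehat{p}}\newcommand{\qh}{\widehat{q}}

\begin{document}
\title[Calculus proofs of teachable normal approximations]
{Calculus proofs of teachable normal approximations\\ to interval probabilities and confidence bounds}
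\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mattner (2025) bounds the normal approximation error for binomial, hypergeometric, and
Poisson interval probabilities by $0.6879/\sigma$, using a Berry-Esseen theorem whose proof
is computer-assisted. We prove his theorem, with $0.68$ in place of $0.6879$, from one
inequality for characteristic functions and a few integrals evaluated in closed form.

We also give a short direct proof of his bounds for the Clopper-Pearson confidence bounds,
including their refined form. It needs neither the Zubkov-Serov inequalities nor any estimate
of the large deviation rate function.
\end{abstract}
\maketitle

\setcounter{section}{-1}
\section{Introduction}
A normal approximation becomes usable once it comes with an explicit inequality.
\citet{M}, cited as [M] below, offers such inequalities in a form fit for the classroom.
His main result on interval probabilities is [M, Theorem~1.1], and his main result on
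confidence bounds is [M, Theorem~4.1]. Both are much easier to state than they have been
to prove.

The first is derived from a refined Berry-Esseen theorem of \citet{Shevtsova}, which rests on
intricate Fourier estimates together with machine computation; see [M, Remark~1.2(h)].
Simpler arguments, such as the classical one mentioned in that remark or the proofs of the
Berry-Esseen theorem in \citet{Vershynin}, leave the constant unspecified. We know of no
earlier proof by hand that reaches $0.6879$.

The second is derived, following \citet{Short}, in three stages. The inequalities of
\citet{ZS}, which go back to \citet{AD}, are extended to a boundary case. The rate function
occurring in them is then bounded by a rational function, as in \citet{Janson}.
Finally a quadratic inequality is solved.

We restate the two results as Theorems~\ref{Thm:Intervals} and~\ref{Thm:CP}, the first with a
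slightly smaller constant, and prove them from scratch in sections~\ref{sec:Proofs_1}
and~\ref{sec:Proofs_2}, which are independent of each other. The remarks after each theorem
say where the simplification comes from and which ideas are borrowed. The sharpenings for
special laws in [M, Theorems~2.1 and~3.1] are not treated here.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density,
$\mathrm{B}_{n,p}$ for a binomial law, $\|\cdot\|_\infty$ for the supremum norm on $\R$, and
$y_+\coloneqq y\vee0$. A \emph{Bernoulli convolution} is the law of a sum of finitely many
independent $\{0,1\}$-valued random variables. Monotonicity is meant in the weak sense.

\section{Normal approximations to binomial, hypergeometric, and Poisson interval probabilities}
\label{sec:Intervals}
For these laws, the standard deviation alone determines the size of the worst approximation
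error, up to a moderate factor:

\begin{Thm}\label{Thm:Intervals}
Suppose that the law $P$ is binomial, hypergeometric, or Poisson, and has mean $\mu$ and
standard deviation $\sigma>0$. Then each interval $I\subseteq\R$, with endpoints
$-\infty\le a\le b\le\infty$, satisfies
\begin{equation}\label{Eq:upper}
 \Big|P(I)-\Big(\Phi\big(\tfrac{b-\mu}{\sigma}\big)-\Phi\big(\tfrac{a-\mu}{\sigma}\big)\Big)\Big|
 \ \le\ \frac{0.68}{\sigma}\,,
\end{equation}
and at least one interval satisfies
\begin{equation}\label{Eq:lower}
 \text{\rm L.H.S.\eqref{Eq:upper}}\ \ge\ \frac1{\sqrt{1+12\sigma^2}}\ \ge\ \frac{0.2773}{1\vee\sigma}\,.
\end{equation}
\end{Thm}

\begin{Remarks}\label{Rems:Intervals}
Let $F$ be the distribution function of $P$, and $G(x)\coloneqq\Phi(\frac{x-\mu}{\sigma})$.
\begin{parts}
\item\label{part:Kolmogorov}
The proof covers every Bernoulli convolution with $\sigma>0$, and shows that
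\begin{equation}\label{Eq:Kolmogorov}
 \sigma\,\|F-G\|_\infty
 \ \le\ \frac{2}{3\sqrt{2\pi}}+\Big(\frac3\e\Big)^{3/2}\,\frac{\log2}{4\pi}
        +\frac{1}{\pi^4\sqrt{2\pi}\,\sigma^2}
 \ <\ 0.33+\frac{0.0041}{\sigma^2}\,.
\end{equation}
\item\label{part:halflines}
For all $\sigma>0$ we have $\|F-G\|_\infty\le0.343/\sigma$. This includes the bound
$0.3440/\sigma$ of [M, Remark~1.2(b)].
\item
Two things make computing unnecessary. Since $P$ lives on $\Z$, an exact inversion formula
takes the place of a smoothing inequality and its free parameters. And the bound in
Lemma~\ref{Lem:cf} is shaped so that the inversion integral can be integrated by parts,
leaving only integrals against a Gaussian function.
\item
The inversion formula is classical; see \citet{Uspensky} and \citet{Neammanee} for this
approach to binomial laws and Bernoulli convolutions. Estimating a characteristic function
through a differential inequality is the method of \citet{Tikhomirov}; see also
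\citet{Tyurin}. Our contribution is Lemma~\ref{Lem:cf} and its integration.
That hypergeometric laws are Bernoulli convolutions is due to \citet{VM},
and~\eqref{Eq:lower} goes back to L\'evy; see \citet{BC} and \citet{MS}.
We include the short, known arguments for these two facts.
\end{parts}
\end{Remarks}

\section{Explicit bounds for the Clopper-Pearson bounds}\label{sec:CP}
Fix a sample size $n\in\N$ and a level $\beta\in\mathopen]0,1\mathclose[$. The upper confidence
bound of \citet{CP} is given by $\po(n)\coloneqq1$ and, for $x\in\{0,\ldots,n-1\}$, by the
unique solution $\po(x)\in\mathopen]0,1\mathclose[$ of
\begin{equation}\label{Eq:Def_CP}
 \mathrm{B}_{n,\po(x)}(\{x+1,\ldots,n\})\ =\ \beta\,.
\end{equation}
The lower bound is $\pu(x)\coloneqq1-\po(n-x)$.

\begin{Thm}\label{Thm:CP}
Suppose that $\frac12\le\beta<1$ and $x\in\{0,\ldots,n\}$. Put $z\coloneqq\Phi^{-1}(\beta)$,
$\ph\coloneqq\frac xn$, $\qh\coloneqq1-\ph$, and
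\[
 \Delta\ \coloneqq\ \frac{z}{\sqrt n}\sqrt{\ph\qh+\frac{1+z^2/9}{n}}\,+\,\frac{1+z^2/3}{n}\,.
\]
Then $\pu(x)>\ph-\Delta$ and $\po(x)<\ph+\Delta$.
\end{Thm}

\begin{Remarks}
\begin{parts}
\item
This is [M, Theorem~4.1]. We also obtain the sharper [M, Theorem~6.1], as
Theorem~\ref{Thm:CP_refined} below.
\item
\citet{ZS} compare a beta density with the derivative of $\Phi\circ w$, where $w$ is the signed
root of the log-likelihood ratio statistic; \citet{Harremoes} does likewise for other families.
We keep their idea of a monotone density ratio, but apply it at once to the algebraic function
$w$ at which \citet{Short} and [M] arrive through Janson's inequality. The monotonicity then
follows from two polynomial identities and the inequality of the arithmetic and geometric means.
The rate function never appears, and no boundary case needs an estimate of its own.
The Zubkov-Serov inequalities are stronger than the resulting Lemma~\ref{Lem:tail}, but their
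extra strength is not needed for the two theorems.
\item
Like \citet[section~4]{HD}, whose $w$ is linear, we compare densities on one side only.
On the other side we just use that an integer mean of a binomial law is its median; see
\citet{KB}. We prove the half of this that we need by a reflection of the kind familiar from
mode-median inequalities, as in \citet{GM}.
\end{parts}
\end{Remarks}

\section{Proofs for section~\ref{sec:Intervals}}\label{sec:Proofs_1}
In this section $X$ has the law $P$, and
\[
 f(t)\coloneqq\mathrm{E}\,\e^{\ii t(X-\mu)},\qquad
 g(t)\coloneqq\e^{-\sigma^2t^2/2},\qquad
 s=s(t)\coloneqq2\sin\tfrac t2\,.
\]

\begin{Lem}\label{Lem:cf}
If $P$ is a Bernoulli convolution, then
\[
 |f(t)-g(t)|\ \le\ \frac4s\,\big(g(s)-g(t)\big)\qquad\text{for }t\in\mathopen]0,\pi].
\]
\end{Lem}

\begin{proof}
1. We have $f=\prod_jf_j$, where $f_j(t)=q\e^{-\ii pt}+p\e^{\ii qt}$ with $p=p_j\in[0,1]$ and
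$q=1-p$. Put $v=v_j\coloneqq pq$, $\delta\coloneqq q-p$, and $\tau\coloneqq t/2$, so that
$\delta^2=1-4v$ and $\tau^2<\frac52$. Then
\[
 f_j(t)=\e^{\ii\delta\tau}(\cos\tau-\ii\delta\sin\tau),\qquad
 f_j'(t)=-2v\,\e^{\ii\delta\tau}\sin\tau,\qquad
 |f_j(t)|^2=1-vs^2\le\e^{-vs^2}.
\]
Since $0\le\sin\tau-\tau\cos\tau=\int_0^\tau y\sin y\dd y\le\frac{\tau^3}3$ and
$\sin^2\tau\le\tau^2-\frac{\tau^4}3+\frac{2\tau^6}{45}\le\tau^2(1-\frac{2\tau^2}9)$, we get
\begin{align*}
 |f_j'(t)+vtf_j(t)|^2
 &\ =\ 4v^2\big((\sin\tau-\tau\cos\tau)^2+\delta^2\tau^2\sin^2\tau\big)\\
 &\ \le\ 4v^2\tau^4\Big(\big(1-\tfrac{\tau^2}3\big)\,\delta^2+\tfrac{\tau^2}3\cdot\tfrac{1+\delta^2}3\Big)
  \ \le\ \Big(\frac{vt^2}2\Big)^2\e^{-vs^2}.
\end{align*}
The last step holds because $\delta^2$ and $\frac{1+\delta^2}3$ are both at most
$\e^{\delta^2-1}=\e^{-4v}\le\e^{-vs^2}$. With $\sum_jv_j=\sigma^2$, the product rule now gives
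\begin{equation}\label{Eq:ODE}
 |f'(t)+\sigma^2tf(t)|
 \ =\ \Big|\sum_j\big(f_j'(t)+v_jtf_j(t)\big)\prod_{k\ne j}f_k(t)\Big|
 \ \le\ \frac{\sigma^2t^2}2\,g(s)\,.
\end{equation}

\smallskip
2. Let $\varrho(t)\coloneqq12(t^2-s^2)/t^3=t-\frac{t^3}{30}+\frac{t^5}{1680}-\ldots$, so that
$g(s)/g(t)=\exp(\sigma^2t^3\varrho(t)/24)$. As $t^2<10$, the series for $\varrho'$ alternates
with decreasing terms, and so
\[
 \varrho'(t)\ \ge\ 1-\tfrac{t^2}{10}\ \ge\ 1-\tfrac{t^2}{\pi^2}\ \ge\ 1-2\sin^2\tfrac t4\ =\ s'(t)\ \ge\ 0\,,
\]
where the third step uses the concavity of the sine on $[0,\frac\pi4]$.
Thus $\varrho$ is increasing and $\varrho\ge s$. From $(f/g)'=(f'+\sigma^2tf)/g$
and~\eqref{Eq:ODE} we conclude that
\[
 \Big|\frac{f(t)}{g(t)}-1\Big|
 \ \le\ \int_0^t\frac{\sigma^2y^2}2\exp\Big(\frac{\sigma^2y^3\varrho(t)}{24}\Big)\dd y
 \ =\ \frac4{\varrho(t)}\Big(\frac{g(s)}{g(t)}-1\Big)
 \ \le\ \frac4s\Big(\frac{g(s)}{g(t)}-1\Big).\qedhere
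\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Intervals} and
 Remark~\ref{Rems:Intervals}\ref{part:Kolmogorov}]
In steps 1 and 2 we prove~\eqref{Eq:Kolmogorov} for Bernoulli convolutions. We shall use
\begin{equation}\label{Eq:cot}
 \frac{t^2}{12}\ \le\ 1-\frac t2\cot\frac t2\ \le\ \frac{t^2}{\pi^2}
 \qquad\text{for }t\in\mathopen]0,\pi].
\end{equation}
Indeed, the middle term divided by $t^2$ equals $\sum_{m\ge1}2/(4\pi^2m^2-t^2)$, and hence
increases from $\frac1{12}$ at $0$ to $\frac1{\pi^2}$ at $\pi$.

\smallskip
1. \emph{Inversion.} For $m\in\Z$ and $y\in\R$ we have
\[
 \frac1\pi\int_0^\pi\frac{\sin((m+\frac12)t)}{s}\dd t\ =\ \mathbf 1_{\{m\ge0\}}-\frac12\,,\qquad
 \frac1\pi\int_0^\infty\frac{\sin(yt)}t\,g(t)\dd t\ =\ \Phi\big(\tfrac y\sigma\big)-\frac12\,.
\]
The first is the integral of the Dirichlet kernel, and the second is checked by
differentiating in~$y$. Given $k\in\Z$, take $m=k-X$ and $y=k-\mu$. Taking expectations, we obtain
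\[
 \pi\big(F(k)-G(k)\big)\ =\ \operatorname{Im}\int_0^\infty\e^{\ii(k-\mu)t}
 \Big(\mathbf 1_{\{t\le\pi\}}\frac{\e^{\ii t/2}}s\,\overline{f(t)}-\frac{g(t)}t\Big)\dd t\,.
\]
The choice $m=k-1-X$ gives the same formula for $\pi(F(k-1)-G(k))$, with $\e^{-\ii t/2}$ in place
of $\e^{\ii t/2}$. For $t\le\pi$, \eqref{Eq:cot} yields
\[
 \Big|\frac{\e^{\pm\ii t/2}}s-\frac1t\Big|
 \ =\ \sqrt{\frac14+\Big(\frac1t-\frac12\cot\frac t2\Big)^2}
 \ \le\ \sqrt{\frac14+\frac{t^2}{\pi^4}}\ \le\ \frac12+\frac{t^2}{\pi^4}\,,
\]
while $\frac1t<\frac12$ for $t>\pi$. On $[k,k+1[$, the difference $F-G$ lies between
$F(k)-G(k+1)$ and $F(k)-G(k)$. Hence, with $J\coloneqq\int_0^\pi|f(t)-g(t)|\,s^{-1}\dd t$,
\begin{equation}\label{Eq:inversion}
 \pi\,\|F-G\|_\infty\ \le\ J+\int_0^\infty\Big(\frac12+\frac{t^2}{\pi^4}\Big)g(t)\dd t
 \ =\ J+\sqrt{\frac\pi2}\,\Big(\frac1{2\sigma}+\frac1{\pi^4\sigma^3}\Big).
\end{equation}

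\smallskip
2. \emph{The integral $J$.} We apply Lemma~\ref{Lem:cf} and integrate by parts, using
$4/s^2=(-2\cot\frac t2)'$. The boundary terms vanish, since $\cot\frac\pi2=0$ and
$g(s)-g(t)=O(t^4)$ at $0$. Thus
\[
 J\ \le\ \int_0^\pi\frac4{s^2}\big(g(s)-g(t)\big)\dd t
  \ =\ 4\sigma^2\Big(\int_0^\pi\tfrac t2\cot\tfrac t2\;g(t)\dd t-\int_0^\pi\cos^2\tfrac t2\;g(s)\dd t\Big).
\]
The last integral equals $\int_0^2\sqrt{1-s^2/4}\,g(s)\dd s$. In the one before it,
$\frac t2\cot\frac t2\le\frac{t^2}{24}+(1-\frac{t^2}8)_+$ by~\eqref{Eq:cot}. Therefore
\begin{equation}\label{Eq:J}
 J\ \le\ 4\sigma^2\int_0^\infty\Big(\frac{t^2}{24}+R(t)\Big)g(t)\dd t\,,\qquad
 R(t)\coloneqq\big(1-\tfrac{t^2}8\big)_+-\sqrt{\big(1-\tfrac{t^2}4\big)_+}\ \ge\ 0\,.
\end{equation}
On $[0,2]$, the substitution $t=2\sqrt{1-y^2}$ turns $R(t)$ into $\frac12(1-y)^2$, so that
\begin{align*}
 \int_0^\infty\frac{R(t)}{t^3}\dd t
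 &\ =\ \int_0^1\frac{y\dd y}{8(1+y)^2}+\int_2^{\sqrt8}\Big(\frac1{t^3}-\frac1{8t}\Big)\dd t\\
 &\ =\ \frac{2\log2-1}{16}+\frac{1-\log2}{16}\ =\ \frac{\log2}{16}\,.
\end{align*}
Since $(\sigma t)^3g(t)\le\max_{y>0}y^3\e^{-y^2/2}=(3/\e)^{3/2}$, \eqref{Eq:J} gives
\[
 \sigma J\ \le\ \frac16\sqrt{\frac\pi2}+\Big(\frac3\e\Big)^{3/2}\,\frac{\log2}4\,.
\]
Inserting this into~\eqref{Eq:inversion} proves~\eqref{Eq:Kolmogorov}. The three summands there
are $0.26596\ldots$, $0.06395\ldots$, and $0.00409\ldots/\sigma^2$.

\smallskip
3. \emph{The three families.} Binomial laws are Bernoulli convolutions. Letting $n\to\infty$ in
$\mathrm{B}_{n,\lambda/n}$ makes $\sigma$ converge, and $F$ and $G$ converge pointwise,
so~\eqref{Eq:Kolmogorov} extends to Poisson laws.

The hypergeometric law for $n$ draws from $r$ marked and $m$ unmarked items has the generating
function $Q/Q(1)$, where $Q(x)\coloneqq\sum_k\binom rk\binom m{n-k}x^k$. By Leibniz' rule,
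\[
 \frac1{n!}\,\frac{\mathrm d^n}{\mathrm dy^n}\big(y^r(y-1)^m\big)\ =\ y^r(y-1)^{m-n}\,Q\big(1-\tfrac1y\big).
\]
By Rolle's theorem and $n\le r+m$, the left side has only real zeros. Hence so has $Q$, and none
of the zeros of $Q$ is positive. Thus $Q(x)/Q(1)$ is a product of factors $1-p_j+p_jx$ with
$p_j\in[0,1]$, and the law is a Bernoulli convolution.

Now~\eqref{Eq:upper} is trivial if $\sigma\le0.68$. Otherwise~\eqref{Eq:Kolmogorov} gives
\[
 \text{L.H.S.\eqref{Eq:upper}}\ \le\ 2\,\|F-G\|_\infty
 \ \le\ \frac2\sigma\Big(0.33+\frac{0.0041}{0.68^2}\Big)\ <\ \frac{0.68}\sigma\,.
\]

\smallskip
4. \emph{The lower bound.} Let $I=\{k\}$ be an atom of largest mass $M$, so that
$\text{L.H.S.\eqref{Eq:upper}}=M$. Let $U$ be uniform on $[-\frac12,\frac12]$ and independent
of $X$. Then $X+U$ has a density bounded by $M$, whence
\[
 \sigma^2+\frac1{12}\ =\ \int_0^\infty2y\Pr\big(|X+U-\mu|>y\big)\dd y
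 \ \ge\ \int_0^{1/(2M)}2y(1-2My)\dd y\ =\ \frac1{12M^2}\,.
\]
This and $13^{-1/2}>0.2773$ give~\eqref{Eq:lower}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{Rems:Intervals}\ref{part:halflines}]
For $\sigma\ge0.59$ use~\eqref{Eq:Kolmogorov}. For smaller $\sigma$ it is enough to show
$\|F-G\|_\infty\le0.58$. Let $y\ge0$ and $D\coloneqq F(\mu-\sigma y)-\Phi(-y)\ge-\frac12$.
Cantelli's inequality $F(\mu-\sigma y)\le1/(1+y^2)$ gives $D\le\frac12$ if $y\ge1$, and
$D\le(1-\frac{y^2}2)-(\frac12-0.4y)\le0.58$ if $y\le1$. The points $\mu+\sigma y$ are handled in
the same way, with upper tails.
\end{proof}

\section{Proofs for section~\ref{sec:CP}, and a refinement}\label{sec:Proofs_2}
For $x\in\{0,\ldots,n-1\}$ we put
\[
 u\coloneqq\frac{x+1}n\,,\qquad A\coloneqq u(1-u)\,,\qquad c\coloneqq\frac{1-2u}3\,,\qquad
 v(t)\coloneqq A+2c\,(t-u)-\frac{(t-u)^2}3\,.
\]

\begin{Thm}\label{Thm:CP_refined}
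In the setting of Theorem~\ref{Thm:CP}, let $x\le n-1$ and
$\gamma\coloneqq(1+\frac{z^2}{3n})^{-1}$. Then
\begin{equation}\label{Eq:CP_refined}
 \po(x)\ <\ u+\gamma\Big(\frac{cz^2}n+\frac z{\sqrt n}\sqrt{A+\frac{z^2(1-A)}{9n}}\,\Big)
 \ \le\ \ph+\gamma\Delta\,.
\end{equation}
\end{Thm}

The corresponding lower bounds in [M, Theorem~6.1] are equivalent to these, through
$\pu(x)=1-\po(n-x)$. We obtain~\eqref{Eq:CP_refined} by inverting the following inequality.

\begin{Lem}\label{Lem:tail}
Let $u<1$. Then $v>0$ on $[u,1]$, and with $w(t)\coloneqq(t-u)\sqrt{n/v(t)}$ we have
\[
 \mathrm{B}_{n,p}(\{x+1,\ldots,n\})\ >\ \Phi(w(p))\qquad\text{for }p\in[u,1[\,.
\]
\end{Lem}

\begin{proof}
Call the left side $T(p)$. Termwise differentiation gives $T'(t)=\psi(t)/t$, where
\[
 \psi(t)\coloneqq n\tbinom{n-1}x\,t^{nu}(1-t)^{n(1-u)},\qquad
 \frac{\psi'(t)}{\psi(t)}=\frac{n(u-t)}{t(1-t)}\qquad\text{for }t\in\mathopen]0,1\mathclose[\,.
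\]

1. \emph{We have $T(u)>\frac12$.} Note that $t\psi'(t)/\psi(t)\le n(u-t)/(1-u)$ on all of
$]0,1[$. For $t\in\mathopen]u,1\mathclose[$ this gives
\[
 t\,\frac{\mathrm d}{\mathrm dt}\log\frac{\psi(t)}{\psi(u^2/t)}
 \ \le\ \frac n{1-u}\Big(2u-t-\frac{u^2}t\Big)\ <\ 0\,,
\]
and so $\psi(t)<\psi(u^2/t)$. Integrating against $\mathrm dt/t$ yields
$1-T(u)<T(u)-T(u^2)<T(u)$.

\smallskip
2. \emph{The ratio $h\coloneqq T'/(\Phi\circ w)'$ decreases on $[u,1[$.} Put $d\coloneqq t-u$ and
$r\coloneqq A+cd$. The affine function $r$ is positive on $[u,1]$, as its end values are $A$ and
$\frac{1-u^2}3$. From $t(1-t)=A+3cd-d^2$ and $9c^2=1-4A$ we get
\[
 2v\ =\ r+t(1-t)+\tfrac13d^2,\qquad r^2\ =\ Av+\tfrac{1-A}9\,d^2 .
\]
The first identity shows that $v>0$ and $v^2\ge r\,t(1-t)$. Since $w'=\sqrt n\,r\,v^{-3/2}>0$,
it follows that
\[
 ww'\ =\ \frac{ndr}{v^2}\ \le\ \frac{nd}{t(1-t)}\ =\ -\frac{\psi'}\psi\,,
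\]
so $\psi/\varphi(w)$ decreases. The second identity shows that
\[
 tw'\ =\ \frac tv\,\sqrt{nA+\tfrac{1-A}9\,w^2}\,.
\]
This increases, because $w\ge0$ increases and $3v/t=u/t+2(1-u)-t$ decreases.
Hence $h=\big(\psi/\varphi(w)\big)\big/(tw')$ decreases.

\smallskip
3. If $h(p)\ge1$, then $h\ge1$ on $[u,p]$, and so $T(p)\ge T(u)+\Phi(w(p))-\frac12>\Phi(w(p))$.
Otherwise $h<1$ on $[p,1[$, and so $1-T(p)\le\Phi(w(1))-\Phi(w(p))<1-\Phi(w(p))$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Thm:CP_refined} and~\ref{Thm:CP}]
1. Let $x\le n-1$ and $p\coloneqq\po(x)<1$. The middle term of~\eqref{Eq:CP_refined} is $u+d^*$,
where $d^*$ is the larger zero of
\[
 K(d)\ \coloneqq\ nd^2-z^2v(u+d)\ =\ \big(n+\tfrac{z^2}3\big)d^2-2cz^2d-Az^2 .
\]
As $K(0)\le0$, we have $d^*\ge0$, which settles the first inequality if $p<u$. If $p\ge u$, then
$u<1$, and~\eqref{Eq:Def_CP} and Lemma~\ref{Lem:tail} give $0\le w(p)<z$. Hence $K(p-u)<0$, and
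again $p<u+d^*$.

\smallskip
2. For the second inequality, we use $u=\ph+\frac1n\ge\frac1n$ to get
\[
 u+\gamma\,\frac{cz^2}n\ =\ \ph+\frac\gamma n\Big(1+\frac{z^2}3\big(1+\tfrac1n-2u\big)\Big)
 \ \le\ \ph+\gamma\,\frac{1+z^2/3}n\,,
\]
and we bound the radicand by means of $0\le A=(\ph+\frac1n)(\qh-\frac1n)\le\ph\qh+\frac1n$.

\smallskip
3. Thus $\po(x)<\ph+\gamma\Delta\le\ph+\Delta$ for $x\le n-1$. This also holds for $x=n$, where
$\po(x)=\ph$. Since $\Delta$ is unchanged when $x$ is replaced by $n-x$, we finally get
$\pu(x)=1-\po(n-x)>\ph-\gamma\Delta\ge\ph-\Delta$.
\end{proof}

{\footnotesize
\section*{Notes on the references}
The works below are listed for credit and comparison; no proof above relies on any of them.
Starred items were not checked against the original.
}

\end{document}
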